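# VARIANCE REDUCTION BY SMOOTHING AT EVERY SAMPLE SIZE: THE MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth densities, kernel smoothing lowers the asymptotic variance of the sample median. We ask how large the sample must be before the improvement is real, and show that three observations suffice. Let the kernel be symmetric and unimodal with support $[-1,1]$, and let $h$ be the smoothing parameter. Suppose that the log-density of $F$ is Lipschitz with constant $D$ and that $\Lambda(x)=\log\{F(x)/(1-F(x))\}\ge 3Dh$. Then, for every $n\ge3$, the smoothed median is strictly less likely than the sample median to exceed $x$. The constant 3 cannot be lowered below $3/2$. For positive, smooth, symmetric densities satisfying a mild tail condition, the smoothed median is more peaked than the sample median for all $h$ up to a bound which does not depend on $n$. For the uniform kernel, which gives Huber's estimator, the tail probability is monotone in $h$ as long as $\Lambda(x)\ge2Dh$, with the sharp constant 2. At the normal law its peakedness is monotone over all $h$. We also find the leading term of the gain in mean square error for fixed $n$.

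**2020 Mathematics Subject Classification:** Primary: 62G30; Secondary: 60E15, 62G05, 62G35.

**Key words and phrases:** Smoothing; sample median; peakedness; Huber estimator; finite-sample inequalities.

## 1. INTRODUCTION

Estimation of a distribution function and its quantiles by smoothing the empirical cumulative distribution function (cdf) was proposed by Nadaraya [14]. Azzalini [1] found that the smoothed quantiles are better than sample quantiles at the second order. Related results for averages of order statistics are due to Reiss [16] and Falk [4]. Fernholz [7] connected the effect with irregularities of the influence function, and Kozek and Jersky [13] developed this explanation for a smoothing parameter $h$ which need not change with the sample size. For the median, whose influence function has one jump, their Theorem 3.2 gives an asymptotic variance of the form

$$\sigma^2+I_1h+O(h^2),\qquad I_1<0. \tag{1.1}$$

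More recently, Kaplan and Sun [12] and Fernandes, Guerre and Horta [6] obtained expansions of this kind in quantile regression.

In all these results $n$ tends to infinity. Those of [6], for instance, are uniform over a range of smoothing parameters, but require $nh^3/\log n\to\infty$. Yet the range of $h$ on which (1.1) promises an improvement is determined without reference to $n$. This suggests a question. *Is there a range of smoothing parameters which improves the exact distribution of the median at all sample sizes at once?* The finite-sample results known to us concern other matters, such as minimax confidence limits (Huber [10]) or the rate at which the tails of an estimator vanish at infinity (Jurečková [11]).

We answer the question affirmatively for symmetric, unimodal, compactly supported kernels. Theorem 3.1, the main result, assumes only that the log-density is Lipschitz. It shows that smoothing lowers both tails of the distribution of the median, for all $n\ge3$, outside an explicit central interval of length $O(h)$. Such an interval cannot be avoided in general. For smooth symmetric densities with regular tails it disappears when $h$ is small (Theorem 3.2). Smoothing then lowers the variance, if finite, and does not raise the risk under any loss which increases with the absolute error. For the uniform kernel we also prove monotonicity in $h$ (Theorem 3.3). Throughout, $h$ is non-random.

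The proofs regard each observation as a vote on whether the estimate lies to the left of a point $x$. The sample median follows a simple majority, and the smoothed median follows a weighted one. It is classical that weights proportional to the log-odds of the voters are optimal [15], but kernel weights are unrelated to these log-odds, which may even be negative. Indeed, given the distances of the observations from $x$, the smoothed vote can be the worse one (Remark 3.1). The inequality appears only after averaging over the distances.

The closest earlier inequality known to us is that of Dzindzalieta, Juškevičius and Šileikis [3], which compares sums of bounded symmetric variables with the simple random walk. For odd $n$ it yields the non-strict form of Theorem 3.1 when the density is constant on $[x-h,x+h]$. We use instead the familiar decomposition of a walk at its last zero ([5], Chapter III), which reduces the problem for all $n$ to a condition on two observations. Exponential tilting, our other tool, is standard in the small-sample theory of M-estimators (cf. [8]).

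Section 2 fixes the notation. Section 3 contains the inequalities and examples showing their limits. Section 4 treats the mean square error, and the two underlying theorems are proved in the Appendix.

## 2. PRELIMINARIES

Let $X_1,\dots,X_n$ be independent with a continuous cdf $F$, and let $\hat F_n$ be their empirical cdf. The kernel $k$ is always a symmetric probability density with support $[-1,1]$, non-increasing on $(0,1)$. Its cdf is $K$, and $K_h(y)=K(y/h)$.

**2.1. The smoothed median.** For a cdf $G$, let $T(G)$ be the midpoint of the interval of its medians. The sample median and the smoothed median are

$$M_n=T(\hat F_n),\qquad \tilde M_{h,n}=T(K_h*\hat F_n).$$

We put $\tilde M_{0,n}=M_n$. The two estimators coincide for $n\le2$, and always $|\tilde M_{h,n}-M_n|\le h$.

The function $\psi=\psi_h=2K_h-1$ is odd, concave on $[0,\infty)$, strictly increasing on $[-h,h]$, and equal to one on $[h,\infty)$. The estimator $\tilde M_{h,n}$ is the midpoint of the set of roots $\theta$ of

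$$\sum_{i=1}^n\psi(\theta-X_i)=0. \tag{2.1}$$

For the uniform kernel it is Huber's estimator [9] with tuning constant $h$.

**2.2. Quantities attached to a point.** We shall study

$$\Delta_n(x)=P(M_n>x)-P(\tilde M_{h,n}>x).$$

Statements on lower tails follow by changing the signs of the observations. Suppose that $F$ has a density $f$ on the *window* $[x-h,x+h]$, and put

$$f_\pm(u)=f(x\mp u),\qquad r_\pm=\int_0^hf_\pm(u)\,du,\qquad p_+=F(x-h),\qquad p_-=1-F(x+h).$$

Thus the subscript $+$ refers to observations to the left of $x$. We write $p_\pm(s)$ when $h$ is replaced by $s$. For positive $f$, define

$$\Lambda(x)=\log\frac{F(x)}{1-F(x)},\qquad L(u)=\log\frac{f_+(u)}{f_-(u)}.$$

If $L\le\delta$ on $(0,h)$, then $r_+\le e^\delta r_-$, and therefore

$$e^{-\delta}p_+-p_-\ \ge\ e^{-\delta}F(x)-\big(1-F(x)\big). \tag{2.2}$$

For $0<w<h$, define the finite measure

$$\nu_w(B)=P\big(X_1<x-w,\ X_2>x+w,\ \psi(x-X_1)+\psi(x-X_2)\in B\big).$$

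Its reflection about zero is denoted by $\check\nu_w$.

## 3. EFFECT OF SMOOTHING ON THE EXACT DISTRIBUTION

Let $f$ be positive on the window. By Theorem 5.1 of the Appendix, $\Delta_n(x)>0$ for all $n\ge3$ provided that for every $w\in(0,h)$ there is $\lambda>0$ such that

**(A)** $\lambda\psi-L$ is non-negative and non-decreasing on $(0,w]$;

**(B)** $\nu_w(dz)\ge e^{\lambda z}\,\check\nu_w(dz)$ on $(0,\infty)$.

We first turn these conditions into a numerical inequality.

**PROPOSITION 3.1.** *Suppose that $\log f$ is $D$-Lipschitz on $[x-h,x+h]$ and that $L$ is $d$-Lipschitz on $[0,h]$, where $d>0$. If*

$$\Lambda(x)\ \ge\ dh+\log\Big\{1+\big(1-e^{-2dh}\big)\frac{e^{Dh}r_-}{1-F(x)}\Big\}, \tag{3.1}$$

*then $\Delta_n(x)>0$ for every $n\ge3$.*

*Proof.* Fix $w\in(0,h)$, and put $\delta=dh$ and $\lambda=d/\psi'(w)$, where $\psi'(u)=2k(u/h)/h$. On $(0,w)$ we have $\lambda\psi'\ge d\ge L'$ almost everywhere. Since $\psi(0)=L(0)=0$, condition (A) holds.

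The images of $f_\pm(u)\,du$, $0<u<h$, under $\psi$ have densities $g_\pm$ on $(0,1)$, given by $g_\pm(\psi(u))=f_\pm(u)/\psi'(u)$. Away from zero, $\nu_w$ has a density $\rho$, which vanishes for $|z|\ge1-\psi(w)$. Distinguishing whether one or both observations lie in the window, we get, for $0<z<1-\psi(w)$,

$$\rho(\pm z)=p_\pm\,g_\mp(1-z)+J_\pm,\qquad J_\pm=\int_{\psi(w)}^{1-z}g_\pm(y+z)\,g_\mp(y)\,dy .$$

Let $v\in(w,h)$ satisfy $\psi(v)=1-z$. By concavity, $z\le\psi'(w)(h-v)$, so that $\lambda z\le d(h-v)$. As $L(v)\le dv$, it follows that

$$g_-(1-z)=e^{-L(v)}g_+(1-z)\ge e^{\lambda z-\delta}g_+(1-z).$$

The oscillation of $L$ on $[0,h]$ is at most $\delta$, whence

$$J_+\ge e^{-\delta}J_-\ge e^{\lambda z-2\delta}J_-.$$

Since $\psi'$ is non-increasing, $g_+(y)\le e^{Dh}g_+(1-z)$ for $y\le1-z$. Hence $J_-\le e^{Dh}r_-\,g_+(1-z)$. The three bounds give

$$e^{-\lambda z}\rho(z)-\rho(-z)\ \ge\ g_+(1-z)\big[e^{-\delta}p_+-p_--(1-e^{-2\delta})e^{Dh}r_-\big].$$

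The bracket is non-negative by (2.2) and (3.1). This proves (B). ■

**THEOREM 3.1.** *Let $D,h>0$, and suppose that one of the following conditions holds:*

(a) *$\log f$ is $D$-Lipschitz on the real line and $\Lambda(x)\ge3Dh$;*

(b) *$\log f$ is $D$-Lipschitz on $[x-h,x+h]$ and $\Lambda(x)\ge6Dh$.*

*Then*

$$P(\tilde M_{h,n}>x)<P(M_n>x)\qquad\text{for every } n\ge3. \tag{3.2}$$

*Proof.* Apply Proposition 3.1 with $d=2D$, and write $s=Dh$. In case (a) we have $1-F(x+h)\ge e^{-s}(1-F(x))$, that is, $e^sr_-/(1-F(x))\le e^s-1$. The expression in braces in (3.1) is then at most $e^s$. In case (b) we use $r_-\le1-F(x)$, and the same expression is at most $1+e^{-3s}(e^{4s}-1)\le e^{4s}$. ■

The density may be skewed, multimodal or heavy-tailed. In case (b), nothing except continuity of $F$ is required outside the window.

**REMARK 3.1.** Inequality (3.2) need not hold conditionally on the distances $|X_i-x|$. Take $n=3$, the uniform kernel, and $f(y)$ proportional to $e^y$ on the window, so that $L(u)=-2u$. Suppose the distances satisfy $h>u_1>u_2+u_3$. The two estimators fall on different sides of $x$ exactly when the farthest observation is opposed by the other two, and then $\tilde M_{h,3}$ follows the farthest one. The conditional odds that it lies to the right of $x$ are $e^{2(u_1-u_2-u_3)}>1$.

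For symmetric distributions, smoothing creates no bias and the central interval can be removed.

**THEOREM 3.2.** *Let $f=e^{-V}$, where $V$ is even and twice continuously differentiable on the real line.*

(a) *Suppose that $|V'(x+1)|=O(\Lambda(x))$ as $x\to\infty$. Then there is $h_0>0$, depending on $F$ only, such that for $0<h\le h_0$*

$$P(|\tilde M_{h,n}|>x)<P(|M_n|>x)\qquad\text{for all } x>0 \text{ and } n\ge3. \tag{3.3}$$

(b) *If $V''$ is positive and non-decreasing on $(0,\infty)$, then* (3.3) *holds for every $h>0$.*

*In both cases $\operatorname{Var}\tilde M_{h,n}<\operatorname{Var}M_n$ for these $h$ and $n$, whenever the latter variance is finite.*

*Proof.* Both estimators are symmetrically distributed, so it suffices to show that $\Delta_n(x)>0$ for $x>0$. We have

$$L'(u)=V'(u+x)-V'(u-x)=\int_{u-x}^{u+x}V''(y)\,dy. \tag{3.4}$$

(a) Fix $x_0\in(0,1]$ and let $h\le x_0$. The function $\Lambda$ is increasing and $\Lambda(x_0)>0$. The tail condition therefore gives a constant $C$ such that $|V'|\le C\Lambda(x)$ on $[x-1,x+1]$ for all $x\ge x_0$. Theorem 3.1(b) covers these $x$ if $h\le1/(6C)$.

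For $0<x\le x_0$, formula (3.4) shows that $L$ is Lipschitz on $[0,h]$ with constant $d=C'x$. Moreover, $\Lambda(x)\ge cx$, and we may take $D=\max_{[-2,2]}|V'|$. Here $c$ and $C'$ are positive and depend on $F$ only. The right-hand side of (3.1) is at most $(1+2e^D)dh$. Hence (3.1) holds for all these $x$ once $(1+2e^D)C'h\le c$.

(b) By (3.4), $L'>0$ and $L''(u)=V''(u+x)-V''(|u-x|)\ge0$ for $u>0$. Take $\lambda=L'(w)/\psi'(w)$. Then $L'\le\lambda\psi'$ on $(0,w)$, which gives (A). Also $L'\ge\lambda\psi'$ on $(w,\infty)$, so for $u>v>w$

$$f_+(u)f_-(v)\ge e^{\lambda(\psi(u)-\psi(v))}f_+(v)f_-(u).$$

This gives (B). ■

In Birnbaum's terminology [2], (3.3) says that $\tilde M_{h,n}$ is more peaked than $M_n$. Part (a) includes the logistic law, all Student laws and all symmetric finite mixtures of normal laws. Part (b) includes the normal law.

Expansion (1.1) also suggests that the improvement grows with $h$. We prove this for the uniform kernel only. By Theorem 5.2, $P(\tilde M_{s,n}>x)$ is then non-increasing in $s\in[0,h]$ if $f$ is positive and continuous on the window and for every $s\in(0,h)$ there is a number $\alpha$ such that

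**(C)** $e^{-\alpha y}f(x-y)$ is unimodal in $y\in(-s,s)$, $\ L(u)\le2\alpha u$ on $(0,s)$, and $p_+(s)\ge e^{2\alpha s}p_-(s)$.

**THEOREM 3.3.** *Let the kernel be uniform and let $n$ be arbitrary.*

(a) *If $\log f$ is $D$-Lipschitz on $[x-h,x+h]$ and $\Lambda(x)\ge2Dh$, then $P(\tilde M_{s,n}>x)$ is non-increasing in $s\in[0,h]$.*

(b) *Under the assumptions of Theorem* 3.2(a)*, let $f$ be log-concave near zero. Then there is $h_0>0$, depending on $F$ only, such that $P(|\tilde M_{s,n}|>x)$ is non-increasing in $s\in[0,h_0]$ for every $x>0$.*

(c) *Under the assumptions of Theorem* 3.2(b)*, $P(|\tilde M_{s,n}|>x)$ is non-increasing in $s\in[0,\infty)$ for every $x>0$.*

*Proof.* (a) Take $\alpha=D$. The function $e^{-Dy}f(x-y)$ is non-increasing, which gives the first two parts of (C). The third follows from (2.2).

(b) In the proof of Theorem 3.2(a), choose $x_0$ so that $f$ is log-concave on $[-2x_0,2x_0]$, and take the resulting $h_0$. For $x\ge x_0$, part (a) applies. For $0<x<x_0$, take $\alpha=d/2$. Then $e^{-\alpha y}f(x-y)$ is log-concave, $L(u)\le du$, and $\Lambda(x)\ge ds$. Again (2.2) completes (C).

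(c) Take $\alpha=L(s)/(2s)$. The three parts of (C) follow, respectively, from the log-concavity of $f$, the convexity of $L$ and the monotonicity of $L$. ■

Thus, in normal samples of any size, Huber's estimators form a chain in the peakedness order, running from the median to the mean.

**REMARK 3.2.** The constant 2 in Theorem 3.3(a) is sharp for every $n\ge3$, and neither constant in Theorem 3.1 can be replaced by a number below $3/2$.

To see this, take the uniform kernel and a density with a 1-Lipschitz logarithm which is proportional to $e^{-y}$ near its median $q$. A piecewise linear logarithm provides an example. Fix $c>0$, define $x$ by $\Lambda(x)=ch$, and let $h\to0$. Uniformly in $s\le h$,

$$\log\big(p_+(s)/p_-(s)\big)=ch+O(h^2).$$

With $\alpha=1$, the function $\gamma$ in (5.6) is constant on $(-s,s)$. For $n\ge3$, the integrand of (5.5) therefore has the sign of $p_+(s)e^{-s}-p_-(s)e^s$. If $c<2$, this is negative for $s$ near $h$, and monotonicity fails.

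For $n=4$, only the terms with $j=3$ contribute to (5.5), and

$$\Delta_4(x)=8f(x)^3\int_0^hs^2\big(p_+(s)e^{-s}-p_-(s)e^{s}\big)ds=4f(q)^3\Big(\frac c3-\frac12\Big)h^4+o(h^4).$$

This is negative for $c<3/2$ and small $h$.

**REMARK 3.3.** Smoothness at the centre cannot be omitted from Theorem 3.2(a). For $f(y)=e^{-|y|}/2$, both estimators are asymptotically normal [9]. The asymptotic variance of $M_n$ is one, while that of $\tilde M_{h,n}$ is

$$E\psi(X_1)^2/\big(E|\psi(X_1)|\big)^2>1.$$

So, for every $h>0$, inequality (3.3) fails at $x=n^{-1/2}$ when $n$ is large.

## 4. MEAN SQUARE ERROR OF THE SMOOTHED MEDIAN

For an asymmetric $F$, the loss on the central interval must be weighed against the gain outside it. For fixed $n$ and small $h$ the gain prevails, even if the density is discontinuous. With $\psi_1=2K-1$, define the positive constants

$$\beta_1=\operatorname{vol}\{0<u<v<1:\ \psi_1(v)+\psi_1(u)<1\},$$

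$$\beta_2=\sum_{\pm}\operatorname{vol}\{0<u_2<u_1<v<1:\ \psi_1(v)+\psi_1(u_1)\pm\psi_1(u_2)<1\}.$$

For the uniform kernel, $\beta_1=1/4$ and $\beta_2=1/9$.

**THEOREM 4.1.** *Let $n=2m+l$ with $m\ge1$ and $l\in\{1,2\}$. Suppose that $F$ has a bounded density with $\int|x|f(x)^2dx<\infty$, that $EM_n^2<\infty$, and that $q$ is a median of $F$. Then, as $h\to0$,*

$$E(\tilde M_{h,n}-q)^2=E(M_n-q)^2-c_nh^{l+1}+o(h^{l+1}), \tag{4.1}$$

*where*

$$c_n=\frac{2\,n!\,\beta_l}{m!\,(m-1)!}\int(x-q)\big(2F(x)-1\big)\big[F(x)(1-F(x))\big]^{m-1}f(x)^{l+1}dx>0 .$$

*Proof.* By Fubini's theorem, the decrease of the mean square error equals $2\int(x-q)\Delta_n(x)\,dx$. We use Lemma 5.1 and its notation.

On either event in (5.2), the window contains all deciding observations and at least one balanced observation. The number of deciding observations is positive and has the parity of $n$. So the window contains at least $l+1$ observations, and by Jensen's inequality

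$$h^{-l-1}|\Delta_n(x)|\le\binom n{l+1}\Big(\frac{r_++r_-}{h}\Big)^{l+1}\le\frac Ch\int_{x-h}^{x+h}f(y)^2dy, \tag{4.2}$$

with $C$ independent of $x$ and $h$.

Samples with more than $l+1$ observations in the window contribute $O(h^{l+2})$ to $\Delta_n(x)$. If there are exactly $l+1$, then just one of them is balanced. Denoting its distance by $v$ and its sign by $\varepsilon$, we have $H=-\varepsilon(1-\psi(v))$. Hence the first probability in (5.2) equals, up to $O(h^{l+2})$,

$$\frac{n!\,p_+^mp_-^{m-1}}{m!\,(m-1)!}\sum_{\eta\in\mathcal E_l}\int_{h>v>u_1>\dots>u_l>0}\mathbf 1\{\psi(v)+t<1\}\,f_-(v)\prod_{i=1}^lf_{-\eta_i}(u_i)\,dv\,du .$$

The second is obtained by reversing all the sign subscripts. At every Lebesgue point of $f$, therefore,

$$h^{-l-1}\Delta_n(x)\to\frac{n!\,\beta_l}{m!\,(m-1)!}\big(2F(x)-1\big)\big[F(x)(1-F(x))\big]^{m-1}f(x)^{l+1}.$$

The right-hand side of (4.2) is uniformly bounded. Its integral against $|x-q|$ over $|x|>R$ tends to zero as $R\to\infty$, uniformly in $h\le1$. We may thus integrate the limit, which gives (4.1). Finally, $0<F(x)<1$ and $(x-q)(2F(x)-1)>0$ for $F$-almost all $x$, so $c_n>0$. ■

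The approximate mean square error in Section 4 of [13] decreases linearly at $h=0$. The exact gain begins as $h^2$ for odd $n$ and as $h^3$ for even $n$. Unlike the results of Section 3, Theorem 4.1 gives a range of useful $h$ which may depend on $n$. It applies in particular to the Laplace law, for which every fixed $h$ is asymptotically harmful.

## 5. APPENDIX

Fix $x$, and assume that $F$ has a density on the window. Relabel the observations so that the distances $U_i=|X_i-x|$ satisfy $U_1>\dots>U_n>0$; this is almost surely possible. Put $\varepsilon_i=\operatorname{sign}(x-X_i)$ and $N_j=\varepsilon_1+\dots+\varepsilon_j$, with $N_0=0$.

**DEFINITION 5.1.** Let $2m$ be the largest $j\le n-1$ with $N_j=0$. The first $2m$ observations are called *balanced*, and the remaining $l=n-2m$ are called *deciding*. Put

$$\sigma=\varepsilon_{2m+1},\qquad \eta_i=\sigma\varepsilon_{2m+i},\qquad u_i=U_{2m+i}\qquad(1\le i\le l),$$

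$$H=\sum_{i=1}^{2m}\varepsilon_i\psi(U_i),\qquad t=\sum_{i=1}^l\eta_i\psi(u_i).$$

The vector $\eta$ ranges over the set $\mathcal E_l$ of sign sequences which begin with $+1$ and whose partial sums of lengths $1,\dots,l-1$ are positive. All partial sums of such a sequence are non-negative. Summation by parts therefore gives

$$\sum_{i=1}^l\eta_i\varphi(u_i)\ge0 \tag{5.1}$$

for every $\varphi$ which is non-negative and non-decreasing on $(0,u_1]$. In particular, $t\ge0$.

**LEMMA 5.1.** *We have*

$$\Delta_n(x)=P(\sigma=-1,\ H>t)-P(\sigma=1,\ H<-t). \tag{5.2}$$

*Consequently, with $l=n-2m$,*

$$\Delta_n(x)=\sum_{1\le m<n/2}\frac{n!}{(m!)^2}\sum_{\eta\in\mathcal E_l}\int_{h>u_1>\dots>u_l>0}\Big[\nu_{u_1}^{*m}(t,\infty)\prod_{i=1}^lf_{-\eta_i}(u_i)-\nu_{u_1}^{*m}(-\infty,-t)\prod_{i=1}^lf_{\eta_i}(u_i)\Big]du . \tag{5.3}$$

*Proof.* If $N_n\ne0$, then $x-M_n$ has the sign of $N_n$, which is $\sigma$. If $N_n=0$, the two central order statistics lie on opposite sides of $x$. Their midpoint is on the side opposite to the observation nearest to $x$, so $x-M_n$ has the sign $-\varepsilon_n=\sigma$. Thus $M_n>x$ exactly when $\sigma=-1$.

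At $\theta=x$, the left-hand side of (2.1) is $S=H+\sigma t$. If $S\neq0$, then $x-\tilde M_{h,n}$ has the sign of $S$. The event that $S=0$ and some $U_i\le h$ is null, because $F$ is continuous and $\psi$ is strictly increasing on $[-h,h]$. If $S=0$ and all $U_i>h$, then $n$ is even and the roots of (2.1) form the interval $[X_{(n/2)}+h,\ X_{(n/2+1)}-h]$. In that case $\tilde M_{h,n}=M_n$. This proves (5.2).

Both events in (5.2) require $H\ne0$, and hence $m\ge1$ and $u_1<h$. There are $n!/(m!)^2$ ways to choose an ordered list of $l$ deciding observations and to divide the others into $m$ on the left and $m$ on the right. The only further restriction on the balanced observations is that their distances exceed $u_1$. Grouping them into $m$ left-right pairs, we see that they give $H$ the measure $\nu_{u_1}^{*m}$. This yields (5.3). ■

**LEMMA 5.2.** *Let $\nu$ be a finite measure with bounded support such that $\nu(dz)\ge e^{\lambda z}\check\nu(dz)$ on $(0,\infty)$, where $\lambda\ge0$. Then, for $m\ge1$ and $t\ge0$,*

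$$\nu^{*m}(t,\infty)\ge e^{\lambda t}\,\nu^{*m}(-\infty,-t). \tag{5.4}$$

*Proof.* We may assume that $\nu$ is the law of a random variable $Z$. Let $|Z'|$ have the law of $|Z|$, and given $|Z'|=z>0$, let $Z'$ be positive with probability $e^{\lambda z}/(1+e^{\lambda z})$. By assumption, $Z'$ is stochastically smaller than $Z$.

The law $\nu'$ of $Z'$ has the form $e^{\lambda z/2}\kappa(dz)$ with $\kappa$ symmetric. Hence $(\nu')^{*m}(dz)=e^{\lambda z/2}\kappa^{*m}(dz)$, and

$$\nu^{*m}(t,\infty)\ge(\nu')^{*m}(t,\infty)\ge e^{\lambda t}(\nu')^{*m}(-\infty,-t)\ge e^{\lambda t}\nu^{*m}(-\infty,-t).\qquad■$$

**THEOREM 5.1.** *Let $f$ be positive on $[x-h,x+h]$. Suppose that for every $w\in(0,h)$ conditions* (A) *and* (B) *hold with some $\lambda=\lambda(w)>0$. Then $\Delta_n(x)>0$ for every $n\ge3$.*

*Proof.* Consider an integrand in (5.3), and take $\lambda=\lambda(u_1)$. By (A) and (5.1) with $\varphi=\lambda\psi-L$,

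$$\prod_{i=1}^l\frac{f_{\eta_i}(u_i)}{f_{-\eta_i}(u_i)}=\exp\Big(\sum_{i=1}^l\eta_iL(u_i)\Big)\le e^{\lambda t}.$$

By (B) and Lemma 5.2, the integrand is non-negative.

For $n\ge3$, the sum in (5.3) contains the term $m=1$. If $u_1$ is small, then $t\le n\psi(u_1)<1-\psi(u_1)$, and positivity of $f$ gives $\nu_{u_1}(-\infty,-t)>0$. Since $\lambda>0$, condition (B) then makes (5.4) strict for $m=1$. So the integrand is positive on a set of positive measure. ■

**THEOREM 5.2.** *Let the kernel be uniform, and let $f$ be positive and continuous on $[x-h,x+h]$. Put $\phi_s(y)=f(x-y)\mathbf 1\{|y|<s\}$. Then*

$$\Delta_n(x)=\int_0^h\ \sum_{\substack{a+b+j=n\\ a,b\ge0,\ j\ge2}}\frac{n!}{a!\,b!\,j!}\,(a-b)\,p_+(s)^ap_-(s)^b\,\phi_s^{*j}\big(-(a-b)s\big)\,ds. \tag{5.5}$$

*The integrand is non-negative at every $s$ for which* (C) *holds with some $\alpha$.*

*Proof.* We count crossings, as in the Kac–Rice formula. The function

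$$S(s)=\sum_{i=1}^n\varepsilon_i\min(U_i,s)$$

is continuous and piecewise linear, with knots $U_i$. Whenever $S(s)\ne0$, its sign is that of $x-\tilde M_{s,n}$.

For $s\le U_n$, the estimators $\tilde M_{s,n}$ and $M_n$ lie on the same side of $x$, by the proof of Lemma 5.1. This remains true just beyond $U_n$. Indeed, it follows by continuity if $N_n\neq0$, and if $N_n=0$, then $S(s)=\sigma(s-U_n)$ there.

Almost surely, $S$ does not vanish at any later knot or on any later piece of slope zero. Hence $\mathbf 1\{\tilde M_{s,n}>x\}$ changes only at zeros of $S$ inside later pieces, and its jump there is minus the sign of the slope. It follows that $\Delta_n(x)$ is the expected sum of the signs of the slopes at such zeros in $(0,h)$.

Now return to the original labels. Prescribe which $a$ observations lie below $x-s$, which $b$ lie above $x+s$, and which $j\ge1$ lie in between. Write the last ones as $x-y_1,\dots,x-y_j$. The slope is $a-b$, and for $a\ne b$ the only possible zero is

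$$s=-(y_1+\dots+y_j)/(a-b).$$

The probability that this zero occurs with the prescribed division is

$$\int\mathbf 1\{\max_i|y_i|<s<h\}\,p_+(s)^ap_-(s)^b\prod_{i=1}^jf(x-y_i)\,dy .$$

It vanishes for $j=1$. For $j\ge2$, replace the variable $y_j$ by $s$, with Jacobian $|a-b|$. Multiplying by the sign of $a-b$ and summing over all divisions gives (5.5).

Assume (C), and put $\gamma(y)=e^{-\alpha y}\phi_s(y)$. This function is unimodal, and $\gamma(-y)\ge\gamma(y)$ for $y\ge0$. Its upper level sets are therefore intervals with non-positive midpoints, and $\gamma$ is a mixture of their indicators. A convolution of $j\ge2$ such indicators is continuous, log-concave and symmetric about a non-positive point. Consequently,

$$\gamma^{*j}(-y)\ge\gamma^{*j}(y)\qquad(y\ge0).$$

Finally, $\phi_s^{*j}(y)=e^{\alpha y}\gamma^{*j}(y)$. For $i=a-b>0$, the terms $(a,b,j)$ and $(b,a,j)$ of (5.5) therefore add up to

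$$\frac{n!\,i}{a!\,b!\,j!}\big(p_+(s)p_-(s)\big)^b\Big[\big(p_+(s)e^{-\alpha s}\big)^i\gamma^{*j}(-is)-\big(p_-(s)e^{\alpha s}\big)^i\gamma^{*j}(is)\Big]. \tag{5.6}$$

This is non-negative by the last part of (C). ■
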